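# A SEMICIRCLE LAW FOR ITERATED KERNEL GAUSSIANIZATION AT A FIXED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xu (2019) prepares nonparanormal data for multiple testing by applying the normal quantile function to a kernel estimate of each marginal distribution function. We ask what a sample becomes if this step is repeated indefinitely. We use the normal kernel and a fixed bandwidth $h$ on the standardized scale. The iteration always converges, and for $h\ge1$ its limit is zero.

For $0<h<1$, put $\kappa=\sqrt{2-h^2}/h$. Uniformly over samples of size $n\to\infty$ without ties, all but $O(\log n)$ observations merge into $(\kappa/2+o(1))\log n$ tied values. These values follow the semicircle law of radius $\sqrt{2(1-h^2)\log n}$. Nevertheless, the Gaussian-kernel distance from the limit sample to $N(0,1-h^2)$ is $n^{-\gamma+o(1)}$, where $\gamma=\kappa\operatorname{arccoth}\kappa>1$. No choice of $n$ equally weighted points has a better exponent. For $p$-dimensional nonparanormal data with continuous margins and $\log p=o(n)$, the rescaled limits estimate the latent correlation matrix consistently in the maximum norm.

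# CHAPTER 1. INTRODUCTION

## 1.1 Motivation

The principal factor approximation of the false discovery proportion (Fan, Han & Gu 2012) was derived for normal data. Xu (2019) carries it over to nonparanormal data through a procedure called NPN-PFA. Its first step replaces each observation by the normal quantile of a kernel distribution estimate.

This step is only partly successful. In the prostate cancer data, the share of genes passing the unadjusted Shapiro–Wilk test rises from 0.36% to only 12.8% (Xu 2019, Tables 1.1 and 4.11). It is natural to apply the transformation again, and to ask where the process ends.

Every pass is strictly increasing, so one might expect to arrive at something like the usual normal scores. For the normal kernel and a fixed standardized bandwidth below one, the outcome is different. A large sample without ties condenses onto logarithmically many values. We determine their asymptotic arrangement, the leading constant in the number of tied values, and the exponent of the remaining distance from normality. None of these depends on the original data.

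## 1.2 Background

### 1.2.1 Nonparanormal Data

A random vector with continuous marginal distribution functions $F_1,\dots,F_p$ is nonparanormal if the variables $Z_j=\Phi^{-1}(F_j(X_j))$ are jointly normal (Liu, Lafferty & Wasserman 2009). We write $\Gamma$ for their correlation matrix.

### 1.2.2 Kernel Gaussianization

Let $\phi_h$ be the $N(0,h^2)$ density and $\phi=\phi_1$. For $x\in\mathbb R^n$ define
$$
\widehat F_x(y)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{y-x_i}{h}\Big),\qquad (\mathcal Gx)_i=\Phi^{-1}\big(\widehat F_x(x_i)\big).\tag{1.1}
$$
This is the transformation (1.8) of Xu (2019), with the normal kernel, written in standardized units. Repeating it with the location, scale and bandwidth held fixed amounts to iterating $\mathcal G$.

### 1.2.3 Distance from Normality

For $0<h<1$, put $s=\sqrt{1-h^2}$ and $\nu=N(0,s^2)$, so that smoothing $\nu$ by the kernel gives $N(0,1)$. With $\mu=n^{-1}\sum_i\delta_{x_i}$, define $\varepsilon(x)\ge0$ by
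$$
\varepsilon(x)^2=\iint\phi_h(y-y')\,(\mu-\nu)(dy)\,(\mu-\nu)(dy').\tag{1.2}
$$
This is the Gaussian-kernel maximum mean discrepancy (MMD). Distances of this form underlie the normality test of Epps & Pulley (1983).

## 1.3 Structure

Chapter 2 reviews related work. Chapter 3 gives the procedure and the results, and Chapter 4 discusses their scope. The proofs are in the Appendix.

# CHAPTER 2. LITERATURE REVIEW

## 2.1 Iterated Transformations

The closest earlier work is that of Ruppert & Cline (1994), who repeatedly transform a sample by its kernel distribution estimate toward a uniform or normal target. For the uniform target and shrinking bandwidths, they show that $k$ passes give the rate of a kernel of order $2k$. Hössjer & Ruppert (1995) derive the corresponding expansion. Both papers hold the number of passes fixed, whereas we let it tend to infinity first.

## 2.2 Discrepancy Minimization

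The map $\mathcal G$ turns out to be a convex–concave step for a smoothed energy distance. Mak & Joseph (2018) use steps of this type to compute support points, and give guarantees for global minimizers. Chen et al. (2025) study stationary MMD points whose discrepancy tends to zero, and inject noise to obtain such points. Logarajah, Knoblauch & Sharrock (2026) study local minima for weighted particles.

Our setting is one-dimensional and Gaussian. Within it, we obtain the optimal exponent along every noise-free trajectory that starts without ties.

## 2.3 Discrete Solutions

Repeated nodes are known to occur in optimal equal-weight quadrature (Gautschi & Yanagiwara 1974, Korevaar & Meyers 1993). Polyanskiy & Wu (2020) use Jensen's formula to show that the Gaussian-mixture nonparametric maximum likelihood estimator has $O(\log n)$ atoms for subgaussian data. We borrow their argument for a preliminary bound. With free weights, Ma, Wu & Yang (2024) determine, up to constant factors, how many mixture components are needed to approximate a normal law.

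We also use two known tools. The Hermite expansion of the Gaussian kernel was applied to quadrature by Karvonen & Särkkä (2019). The relation between Hermite functions and confocal ellipses is familiar from planar Coulomb gases (Di Francesco et al. 1994). To our knowledge, the limit law and the constants below are new.

# CHAPTER 3. THE ITERATED PROCEDURE

## 3.1 Method

Step 1. Center and scale one column of the data to obtain $x^{(0)}\in\mathbb R^n$.

Step 2. Compute $x^{(k+1)}=\mathcal Gx^{(k)}$, and let $x^{(\infty)}$ be the limit.

Step 3. If $h<1$, return the scores $x^{(\infty)}/s$.

Write $D=\widehat F_x-\Phi$. Then $x$ is a fixed point of $\mathcal G$ exactly when $D(x_i)=0$ for every $i$.

**Definition 3.1.1** *A value of a fixed point $x$ is **tied** if at least two coordinates equal it, and **repelling** if $D'>0$ there. The fixed point is **admissible** if no tied value is repelling.*

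## 3.2 Theoretical Investigations

### 3.2.1 Convergence

**Theorem 3.2.1** *For every $h>0$, $n\ge2$ and $x^{(0)}\in\mathbb R^n$, the iterates converge to a fixed point. If $h\ge1$, the limit is zero. If $x^{(0)}$ has distinct coordinates, the limit is admissible.*

### 3.2.2 Structure of the Limit

For $0<h<1$ define
$$
\kappa=\frac{\sqrt{2-h^2}}{h},\qquad \gamma=\frac\kappa2\log\frac{\kappa+1}{\kappa-1}>1,\qquad \ell=s\sqrt{2\log n}.
$$
We first bound the accuracy of an arbitrary sample.

**Theorem 3.2.2** *Fix $0<h<1$. As $n\to\infty$, $\inf_{x\in\mathbb R^n}\varepsilon(x)\ge n^{-\gamma-o(1)}$.*

The main result describes the limits and shows that they all attain this exponent.

**Theorem 3.2.3** *Fix $0<h<1$. The following hold as $n\to\infty$, uniformly over admissible fixed points $x\in\mathbb R^n$. In particular, they hold for the limit of every sample without ties.*

1. *The number of tied values is $(\kappa/2+o(1))\log n$. The total number of distinct values is at most $(\kappa+o(1))\log n$.*
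2. *The empirical distribution of the tied values, each counted once and divided by $\ell$, converges weakly to the density $\frac2\pi\sqrt{1-t^2}$ on $[-1,1]$. Moreover, $\max_ix_i/\ell\to1$ and $\min_ix_i/\ell\to-1$.*
3. *$\varepsilon(x)=n^{-\gamma+o(1)}$.*

Thus the limit is normal when values are counted with multiplicity, and semicircular when each tied value is counted once. Every local minimizer of the smoothed energy distance (A.1) is also admissible, so the theorem covers those as well.

Table 3.1. The constants in Theorem 3.2.3.

| $h$ | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|
| $\kappa/2$ | 2.78 | 1.32 | 0.80 | 0.61 |
| $\gamma$ | 1.011 | 1.052 | 1.173 | 1.421 |

The proof has three main parts. A small value of $\varepsilon$ forces at least a semicircular density of tied values. Each tied value forces two zeros of $D'$, and a maximum principle on an ellipse leaves room for only $o(\log n)$ further zeros. Finally, a count of sign changes determines the radius.

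### 3.2.3 Scores for Nonparanormal Data

Apply Section 3.1 to each column of the data, and call the resulting scores $\widehat Z_{ij}$. Let $\widehat\Gamma_{jk}=n^{-1}\sum_i\widehat Z_{ij}\widehat Z_{ik}$ be Xu's modified sample correlation matrix computed from them.

**Corollary 3.2.4** *Fix $0<h<1$, and take $n$ independent copies of a nonparanormal vector with continuous margins. With probability one,*
$$
\max_j\Big|n^{-1/2}\sum_i\widehat Z_{ij}\Big|\le n^{1/2-\gamma+o(1)},
$$
*where $o(1)$ is deterministic. If $\log p=o(n)$, then both $\max_jn^{-1}\sum_i(\widehat Z_{ij}-Z_{ij})^2$ and $\max_{j,k}|\widehat\Gamma_{jk}-\Gamma_{jk}|$ tend to zero in probability.*

The standardized NPN-PFA statistic is $\sqrt n\,\widehat\mu_j/\widehat\sigma_j$, formed from the estimated mean and standard deviation, plus a normalized sum of scores. With the iterated scores, this second term vanishes uniformly. Consistency also requires neither smooth margins nor a shrinking bandwidth. We claim no advantage over rank-based normal scores, whose consistency in high dimensions is known (Mai, He & Zou 2023).

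# CHAPTER 4. CONCLUSION AND FUTURE DIRECTION

## 4.1 Summary and Conclusion

With the normal kernel and fixed $0<h<1$, repeated Gaussianization turns every large sample without ties into an equal-weight normal quadrature rule with the optimal error exponent. Its tied nodes obey the semicircle law. For $h\ge1$ the sample collapses to a point.

## 4.2 Future Work

We do not bound the number of passes needed to approach the limit. We also do not quantify the $o(1)$ terms, so Table 3.1 is not a prediction for small samples. Shrinking bandwidths and other kernels are not covered by these results.

# APPENDIX A. THEORETICAL PROOF

Put $L=\log n$. We write $A\lesssim B$ for $A\le n^{o(1)}B$, where $o(1)$ is uniform in the indices and points concerned. The letters $c$ and $C$ denote positive constants independent of $n$.

## Proof of Theorem 3.2.1

For $\xi\sim N(0,1)$, let
$$
A_h(u)=\mathrm E|u+h\xi|=u\{2\Phi(u/h)-1\}+2h^2\phi_h(u).
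$$
This function is analytic and convex, with derivative $2\Phi(u/h)-1$. Define
$$
\mathcal J=P-Q,\qquad P(x)=\sum_iA_1(x_i),\qquad Q(x)=\frac1{2n}\sum_{i,k}A_h(x_i-x_k).\tag{A.1}
$$
Then $x^+=\mathcal Gx$ satisfies $\nabla P(x^+)=\nabla Q(x)$.

Since $1/(2n)\le\widehat F_x(x_i)\le1-1/(2n)$, the image of $\mathcal G$ lies in the cube $[-\sqrt{2L},\sqrt{2L}]^n$. For $x$ in this cube, convexity of $Q$ gives
$$
\mathcal J(x)-\mathcal J(x^+)\ge P(x)-P(x^+)-\nabla P(x^+)^T(x-x^+)\ge\phi(\sqrt{2L})\,\|x-x^+\|^2.
$$
Also $\|\nabla\mathcal J(x)\|=\|\nabla P(x)-\nabla P(x^+)\|\le\|x-x^+\|$.

We apply Theorem 3.2 of Absil, Mahony & Andrews (2005). For an analytic objective, it states that a bounded sequence converges if each decrease is at least a fixed positive multiple of the gradient norm times the step length, and zero decrease implies a zero step. Both conditions hold, so the iterates converge. The limit is fixed by continuity.

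Suppose the initial coordinates are distinct. They remain distinct after finitely many passes, because $\Phi^{-1}\circ\widehat F_x$ is strictly increasing. If two of them tend to the same value $y$, the mean value theorem shows that the ratio of their successive gaps tends to $1+D'(y)/\phi(y)$. The gaps tend to zero, so $D'(y)\le0$. Hence the limit is admissible.

A local minimizer of $\mathcal J$ is admissible too. Indeed $\partial_i\mathcal J=-2D(x_i)$, and if $x_i=x_k$ with $i\ne k$, the second derivative in the direction $e_i-e_k$ is $-4D'(x_i)$.

Finally, suppose a fixed point has extreme coordinates $a<b$, and let $F_n$ be its empirical distribution function. The test $f(u)=F_n(a+hu)$ has size $\Phi(a)$ under $N(0,1)$ and power $\Phi(b)$ against the shift $(b-a)/h$. It lies strictly between 0 and 1 on an interval. The Neyman–Pearson lemma therefore gives $b<a+(b-a)/h$, so $h<1$. The only constant fixed point is zero. ∎

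## Hermite Expansion

From now on $0<h<1$ is fixed. Put $\theta_0=\operatorname{arccoth}\kappa$, so that
$$
\gamma=\kappa\theta_0,\qquad\cosh2\theta_0=1/s^2,\qquad(\kappa^2-1)/2=s^2/h^2.
$$
Let $\psi_0,\psi_1,\dots$ be the Hermite functions obtained by orthonormalizing $t^jn^{-\kappa t^2}$ in $L^2(\mathbb R)$. The standard Hermite functions are uniformly bounded, so $\|\psi_j\|_\infty\lesssim1$. Also $\|\psi_j\|_1\le\sqrt\pi\,\|(1+t^2)^{1/2}\psi_j\|_2\le C\sqrt{1+j}$. For $\theta>0$ and complex $z,z'$, Mehler's formula reads
$$
\sum_je^{-2\theta j}\psi_j(z)\psi_j(z')=\sqrt{\frac{2\kappa L}{\pi(1-e^{-4\theta})}}\;n^{-\frac\kappa2\{(z+z')^2\tanh\theta+(z-z')^2\coth\theta\}}.\tag{A.2}
$$
Let $M(z,z')$ be this kernel at $\theta=\theta_0$. It equals $C\sqrt L\,n^{-z^2-z'^2}\phi_h(\ell z-\ell z')$.

Given $x$, let $S$ be the set of distinct values of $x_i/\ell$. We call its elements atoms. Define
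$$
m_t=\sqrt{\pi/L}\;n^{t^2}\mu\{\ell t\},\qquad\rho=\sum_{t\in S}m_t\delta_t-dt,\qquad c_j=\int\psi_j\,d\rho.
$$
Thus $\rho$ is the rescaled measure $\mu-\nu$ divided by the rescaled density of $\nu$. Every atom has $m_t\gtrsim n^{t^2-1}$, and an untied atom also has $m_t\lesssim n^{t^2-1}$. The formula for $M$ gives
$$
\chi(z):=\int M(z,t)\,\rho(dt)=Cn^{-z^2}D'(\ell z),\qquad\sum_je^{-2\theta_0j}c_j^2=CL^{-1/2}\varepsilon^2.\tag{A.3}
$$

For $R>0$ put
$$
H_{R,\theta}(z)=\kappa\{R^2\theta+(\operatorname{Im}z)^2\coth\theta-(\operatorname{Re}z)^2\tanh\theta\},\qquad G_R=\inf_{\theta>0}H_{R,\theta}.
$$
Let $E_{R,\theta}$ be the closed ellipse centered at zero with real and imaginary semi-axes $R\cosh\theta$ and $R\sinh\theta$. For $z\notin[-R,R]$, differentiation shows that the infimum is attained at the value $\theta(z)$ for which $z\in\partial E_{R,\theta(z)}$. On $[-R,R]$ we have $G_R=0$, and we set $\theta(z)=0$. On the rest of the real line $G_R<0$.

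Writing $z=R\cosh(\theta+i\tau)$, the envelope theorem gives $2\partial_zG_R=-2\kappa\sqrt{z^2-R^2}$. Hence
$$
G_R(z)=\int\log|z-t|\,\sigma_R(dt)-\kappa\operatorname{Re}(z^2)+\text{const},\qquad\sigma_R(dt)=\frac{2\kappa}\pi\sqrt{(R^2-t^2)_+}\,dt.\tag{A.4}
$$
The measure $\sigma_R$ has mass $\kappa R^2$ and increases with $R$.

Let $N=\kappa R^2L+o(L)$. For fixed $\theta>0$, taking $z'=\bar z$ in (A.2) gives
$$
|\psi_j(z)|\lesssim e^{\theta(j-N)}n^{H_{R,\theta}(z)}\qquad(j\ge0,\ z\in\mathbb C).\tag{A.5}
$$
For real $z$ in a bounded set, (A.5) is also uniform over bounded $\theta\ge0$. To see this, use (A.2) when $\theta\ge1/L$, and $\|\psi_j\|_\infty\lesssim1$ otherwise.

**Lemma A.1** *Suppose $\varepsilon\lesssim n^{-\gamma R^2}$ along a sequence of vectors $x$. Fix $0<r<R$, and put*
$$
d=\lfloor\kappa r^2L/2\rfloor,\qquad\widetilde\psi_j(t)=2^{-1/4}\psi_j(t/\sqrt2),\qquad K(t,t')=\sum_{j<d}\widetilde\psi_j(t)\widetilde\psi_j(t').
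$$
*Then the following hold.*

*(a) $m_tK(t,t)\le1+o(1)$, uniformly over $t\in S$.*

*(b) $L^{-1}\sum_{t\in S}m_tK(t,t)\delta_t\to\sigma_r/2$ weakly.*

*(c) $m_t\lesssim n^{-G_R(t)}$, uniformly over atoms in a bounded set.*

*Proof.* Fix $k$. By (A.3) and Cauchy–Schwarz, every $f$ in the span of $\psi_0,\dots,\psi_{2d+k}$ satisfies
$$
\Big|\int f\,d\rho\Big|\lesssim e^{2d\theta_0}\varepsilon\|f\|_2\le n^{-c}\|f\|_2.\tag{A.6}
$$
Note also that $\sup_tK(t,t)\lesssim1$.

For (a), take $f=K(t,\cdot)^2/K(t,t)$. It is nonnegative, has integral one, and satisfies $\|f\|_2\lesssim1$.

For (b), we use Wigner's theorem in the following form: every moment of $L^{-1}K(t,t)\,dt$ converges to the corresponding moment of $\sigma_r/2$ (Anderson, Guionnet & Zeitouni 2010, Section 3.3). Applying (A.6) to $f(t)=t^kK(t,t)$ transfers this convergence to the measure in (b).

For (c), fix $\theta>0$. Formula (A.2) gives $\sum_je^{-2\theta j}\widetilde\psi_j(t)^2=n^{-\kappa t^2\tanh\theta+o(1)}$. Normalize the summands to a probability distribution on $j$. Differentiating (A.2) in $\theta$ shows that its mean is $\kappa Lt^2/(2\cosh^2\theta)+O(1)$ and its variance is $O(L)$.

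On compact subsets of $|t|<r\cosh\theta$, Chebyshev's inequality puts half of this mass on indices $j<d$ within $L^{2/3}$ of the mean. Therefore
$$
K(t,t)\gtrsim n^{\kappa t^2(\theta/\cosh^2\theta-\tanh\theta)}.
$$
Letting $\theta$ decrease to $\operatorname{arccosh}\max(|t|/r,1)$ gives $K(t,t)\gtrsim n^{G_r(t)}$, locally uniformly in $t$. Combine this with (a) and let $r\uparrow R$. ∎

**Lemma A.2** *Let $0<R\le R_1<T$. Suppose $z_0<\dots<z_J$ lie in $[-R_1/s^2,R_1/s^2]$ and $L^{-1}\sum_k\delta_{z_k}\to\sigma_R$. If $w=\sum_ka_kM(z_k,\cdot)$ has real coefficients and $\|w\|_2=1$, then*
$$
\|w\|_\infty\lesssim1,\qquad\sup_{|t|\ge T}|w(t)|+\int_{|t|\ge T}|w|\le n^{-c},\qquad\int_{-T}^T|w|\gtrsim1.
$$

*Proof.* Choose $r\in(R_1,T)$, and then $0<\theta<2\theta_0$ with $r\cosh\theta>R_1/s^2$. Since $\sigma_r\ge\sigma_R$, we can add points of $[-r,r]$ to obtain $N$ distinct nodes whose counting measure, divided by $L$, tends to $\sigma_r$.

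Let $\omega(z)$ be a constant multiple of $n^{-\kappa z^2}$ times the monic polynomial with these zeros. By (A.4), the constant can be chosen so that $L^{-1}\log|\omega|\to G_r$ uniformly on $\partial E_{r,\theta}$. Upper semicontinuity of the logarithmic kernel then gives $|\omega|\lesssim1$ on bounded real intervals.

For $j\ge N$, let $f_j\in\operatorname{span}(\psi_0,\dots,\psi_{N-1})$ interpolate $\psi_j$ at the nodes. Hermite's remainder formula gives
$$
\psi_j(t)-f_j(t)=\frac{\omega(t)}{2\pi i}\oint_{\partial E_{r,\theta}}\frac{\psi_j(\zeta)}{\omega(\zeta)(\zeta-t)}\,d\zeta.
$$
Fix $r'\in(r,r\cosh\theta)$. By (A.5), $|f_j|\lesssim e^{\theta(j-N)}$ on $[-r',r']$. Applying (A.5) with a small parameter shows that every function in this span has at least half of its squared norm on $[-r',r']$. Hence $\|f_j\|_2\lesssim e^{\theta(j-N)}$.

Write $w=\sum_jw_j\psi_j$, so that $w_j=e^{-2\theta_0j}\sum_ka_k\psi_j(z_k)$. For $j\ge N$, replace $\psi_j$ by $f_j$ at the nodes to get
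$$
|w_j|=\Big|\sum_{i<N}e^{-2\theta_0(j-i)}\langle f_j,\psi_i\rangle w_i\Big|\lesssim e^{-(2\theta_0-\theta)(j-N)}.
$$
Together with $|w_j|\le1$, this gives $\|w\|_\infty\lesssim1$.

Now choose $0<\theta'<2\theta_0-\theta$ so small that $H_{r,\theta'}(T)<0$. Summing (A.5) gives $|w(t)|\lesssim n^{H_{r,\theta'}(t)}$, which proves the second assertion. The third follows from $1\le\|w\|_\infty\|w\|_1$. ∎

## Proof of Theorem 3.2.2

If the theorem fails, then $\varepsilon\le n^{-\gamma R^2}$ along a subsequence, for some $R>1$. Take $1<r'<r<R$. By Lemma A.1(b), there is eventually an atom $t\in[r',r]$. Part (c) gives $m_t\lesssim1$, whereas $m_t\gtrsim n^{r'^2-1}$. This is a contradiction. ∎

## Proof of Theorem 3.2.3

It suffices to show that every sequence of admissible fixed points with $n\to\infty$ has a subsequence along which the conclusions hold. We pass to subsequences freely. All atoms lie in $[-1/s,1/s]$, and reflection preserves admissibility.

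**Step 1. Preliminary bounds.** Since $h<1$, there is a constant $A\ge\sqrt2$ such that $\widehat F_x'(y_0)\le\phi(y_0)/2$ at $y_0=A\sqrt L$. Hence $|D'(y_0)|\ge n^{-C}$. In the complex plane, $|D'(z)|\le Ce^{(\operatorname{Im}z)^2/(2h^2)}$.

Jensen's formula on the disc of radius $4A\sqrt L$ about $y_0$ shows that $D'$ has $O(L)$ zeros in the concentric disc of half that radius. Rolle's theorem then gives $|S|=O(L)$.

Put $\lambda=\mu-\nu$, so that $D(y)=\int\{\Phi((y-y')/h)-\frac12\}\lambda(dy')$. Gaussian integration by parts gives $\int(s^2D'-yD)\,d\nu=0$, and $D$ vanishes on the support of $\mu$. Symmetrizing in $y$ and $y'$, we obtain
$$
s^2\int D'\,d\mu=\int(s^2D'-yD)\,d\lambda=\Big(s^2+\frac{h^2}2\Big)\varepsilon^2-\frac14\iint A_h(y-y')\,\lambda(dy)\lambda(dy').
$$
The double integral equals $-2\int U^2\le0$, where $U$ is the distribution function of the signed measure $\lambda*N(0,h^2/2)$. By admissibility,
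$$
\varepsilon^2\le\int D'\,d\mu\le\frac1n\sum_{t\text{ repelling}}D'(\ell t).\tag{A.7}
$$
Cauchy–Schwarz for the positive definite kernel $\phi_h$ gives $|D'|\le C\varepsilon$ on $\mathbb R$. Hence $\varepsilon\le CL/n$.

With Theorem 3.2.2, we may now assume
$$
\varepsilon=n^{-\gamma R^2+o(1)},\qquad\gamma^{-1/2}\le R\le1.
$$
Write $G=G_R$, $H_\theta=H_{R,\theta}$, $E=E_{R,\theta_0}$ and $N=\lfloor\kappa R^2L\rfloor$. We may also assume that $b_n=\max S$ tends to some $b$, and that $\min S$ converges.

**Step 2. The atoms accumulate only in $E$.** Suppose $b>R\cosh\theta_0$. Then $\partial_\theta H_\theta(b)<0$ at $\theta_0$. We can therefore fix $\theta_1\in(\theta_0,2\theta_0)$ such that $H_{\theta_1}(z)\le H_{\theta_0}(z)-c$ for all real $z\ge b_n$.

For such $z$ put $B=\varepsilon^2n^{H_{\theta_1}(z)}$. From (A.3), (A.5) and Lemma A.1(c),
$$
e^{-2\theta_0j}|\psi_j(z)|\lesssim Be^{-(2\theta_0-\theta_1)(j-N)},\qquad|c_j|\lesssim e^{\theta_0(j-N)},\qquad m_t|\psi_j(t)|\lesssim e^{\theta(t)(j-N)}.
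$$
Split $M=M_\le+M_>$ according to whether $j\le N$. The first two bounds, with the bound on $\|\psi_j\|_1$, give
$$
\Big|\int M_\le(z,t)\,\rho(dt)\Big|+\int|M_>(z,t)|\,dt\lesssim B.
$$

For an atom $t$, the $j$th term of $m_tM(z,t)$ is $\lesssim Be^{(\theta(t)+\theta_1-2\theta_0)(j-N)}$ in absolute value. If $\theta(t)+\theta_1-2\theta_0<-1/L$, then $m_t|M_>(z,t)|\lesssim B$. Otherwise $m_t|M_\le(z,t)|\lesssim B$, and so $m_tM_>(z,t)\ge m_tM(z,t)-n^{o(1)}B$. The atom $b_n$ is of the second kind. Since $M\ge0$ and $|S|=O(L)$,
$$
\chi(z)\ge m_{b_n}M(z,b_n)-n^{o(1)}B.
$$

For real $z$ we have $H_{\theta_0}(z)=\gamma R^2-z^2$, so $n^{z^2}B\lesssim\varepsilon n^{-c}\lesssim n^{-1-c}$. In the original units,
$$
D'(y)\ge n^{-1}\phi_h(y-\ell b_n)-n^{-1-c/2}\qquad(y\ge\ell b_n).
$$
Integrating from $\ell b_n$, where $D=0$, gives $D(2\sqrt L)\ge(1/2-o(1))/n$. But $D(2\sqrt L)\le1-\Phi(2\sqrt L)\le n^{-2}$. Thus $b\le R\cosh\theta_0$, and the same argument applies on the left.

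**Step 3. The semicircle law of radius $R$.** Let $\alpha$ and $\alpha'$ be the limits of the counting measures, divided by $L$, of the tied and the nonrepelling atoms respectively. Then $\alpha\le\alpha'$.

For $r<R$, an untied atom in $(-r,r)$ has $m_tK(t,t)\lesssim n^{r^2-1}$. Parts (a) and (b) of Lemma A.1 therefore give $\alpha\ge\sigma_r/2$. Hence $\alpha\ge\sigma_R/2$.

Consider the subharmonic functions $v_n=L^{-1}\log(|\chi|/\varepsilon^2)$. Cauchy–Schwarz gives $|\chi(z)|\lesssim\varepsilon M(z,\bar z)^{1/2}$, that is,
$$
v_n\le H_{\theta_0}+o(1).
$$
By (A.7), some atom $t_n$ satisfies $m_{t_n}\chi(t_n)\gtrsim\varepsilon^2$. Lemma A.1(c) then gives $v_n(t_n)\ge G(t_n)-o(1)$. By Step 2, we may assume $t_n\to t_*\in E$.

We use the compactness theorem for subharmonic functions (Hörmander 1990, Theorem 4.1.9). A sequence locally bounded above either tends locally uniformly to $-\infty$, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v$. In the second case, $\limsup_n\sup_Fv_n\le\sup_Fv$ for every compact $F$. The second case applies here, and
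$$
v\le H_{\theta_0},\qquad v(t_*)\ge G(t_*).
$$
The measure $\beta=\Delta v/(2\pi)$ is the limit of the zero counting measures of $\chi$ divided by $L$.

Between two consecutive nonrepelling atoms there is a point where $\chi>0$, because $D$ vanishes at both corresponding values and is analytic and nonzero. Between two consecutive such points, $\chi$ takes a nonpositive value, so it has at least two zeros counted with multiplicity. Thus
$$
\beta\ge2\alpha'\ge2\alpha\ge\sigma_R.\tag{A.8}
$$
By (A.4), $g=v-G$ is subharmonic on $\mathbb C$. We have $g\le H_{\theta_0}-G$, and the right side vanishes on $\partial E$. Hence $g\le0$ on $E$, while $g(t_*)\ge0$.

We claim that $g=0$ in the interior of $E$. Otherwise the strong maximum principle gives $g<0$ there, and $t_*\in\partial E$. By upper semicontinuity, $g\le-c$ on $E_{R,\theta_0/2}$. Comparison with the harmonic function $\theta(z)-\theta_0$ then gives
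$$
g(z)\le-c\operatorname{dist}(z,\partial E)\qquad(z\in E).
$$
Near $\partial E$, the function $H_{\theta_0}-G$ is smooth and nonnegative, and it vanishes on $\partial E$. So $g\le C\operatorname{dist}(z,\partial E)^2$ there. The mean of $g$ over a disc of small radius $\eta$ about $t_*$ is therefore at most $-c\eta+C\eta^2<0$. This contradicts $g(t_*)\ge0$ and proves the claim.

It follows that $\beta=\sigma_R$ in the interior of $E$. By upper semicontinuity $v$ is finite at the two real vertices of $E$, so $\beta$ has no mass at them. Step 2 and (A.8) now give
$$
\alpha=\alpha'=\sigma_R/2,\qquad|S|\le(\kappa R^2+o(1))L.\tag{A.9}
$$
The last inequality uses Rolle's theorem. In particular, $b\ge R$.

**Step 4. The radius equals one.** Suppose $R<1$. We construct a function whose integral against $\rho$ is both nonnegative and negative.

*Choice of constants.* If $b>1$, then
$$
D(\ell R_1/s^2)<0\tag{A.10}
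$$
for every fixed $R_1<1$ sufficiently close to one and all large $n$. To see this, write $\overline\Phi=1-\Phi$. For fixed $z>b$,
$$
D(\ell z)\le\overline\Phi(\ell z)-\frac1n\overline\Phi\Big(\frac{\ell(z-b_n)}h\Big)=n^{-s^2z^2+o(1)}-n^{-1-s^2(z-b)^2/h^2+o(1)}.
$$
At $z=1/s^2$, the second term has the larger exponent exactly when $|1-s^2b|<h^2$. This holds because $1<b\le1/s$, and (A.10) follows by continuity of the exponents.

Choose $R_1\in(R,1)$ so that (A.10) holds if $b>1$, and so that $R_1>b$ if $b<1$. Impose the reflected requirements for the left end as well. Fix $T\in(R_1,1)$.

*Choice of nodes.* Let $t_1<\dots<t_k$ be the nonrepelling atoms in $(-T,T)$. Take each as a node with label $-$. Between consecutive ones, take a node with $\chi>0$ and label $+$. To the right of $t_k$, add nodes as follows.

(i) Suppose there is a nonrepelling atom $t\ge T$. Add a point of $(t_k,t)$ where $\chi>0$, labeled $+$. Then add $t$, labeled $-$.

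(ii) Suppose there is no such atom and $b>1$. Then $b_n$ is repelling, and we add it with label $+$. By (A.10), there is a point of $(b_n,R_1/s^2)$ where $\chi<0$. Add it with label $-$.

(iii) Suppose there is no such atom and $b\le1$. Add a single node with label $+$. If $b_n$ is repelling, use $b_n$. Otherwise $b_n=t_k<T$, so $b<1$ and hence $b<R_1$. Since $D(\ell b_n)=D(\infty)=0$, the derivative $D'$ is positive somewhere beyond $\ell b_n$. Each ratio $\phi_h(y-x_i)/\phi(y)$ decreases for $y\ge x_i/s^2$. So $\chi>0$ at some point of $(b_n,b_n/s^2]$, and we use that point.

Call the right side *closed* in cases (i) and (ii). If it is not closed, every atom $t\ge T$ is untied and satisfies $m_t\lesssim1$. Treat the left side in the same way, and let $e\in\{0,1,2\}$ be the number of closed sides.

We obtain nodes $z_0<\dots<z_J$, where $J=2k+e$. Their labels alternate, and $\chi$ has weakly the sign of the label at each node. By Step 2 and (A.9), the nodes satisfy the hypotheses of Lemma A.2.

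*The test function.* Choose a nonzero $w=\sum_{i=0}^Ja_iM(z_i,\cdot)$ with a double zero at each of $t_1,\dots,t_k$, and with a zero at $T$ or $-T$ for each closed side. This is possible because there are $J$ linear conditions on $J+1$ coefficients.

Up to a positive factor, $w$ is a sum of real exponentials with increasing exponents, and its coefficients have the signs of the $a_i$. The number of real zeros of such a sum, counted with multiplicity, is at most the number of sign changes among its coefficients (Pólya & Szegő 1976, Part V, Problem 77). So the $a_i$ alternate strictly in sign, and $w$ has exactly the prescribed zeros.

Normalize so that $\|w\|_2=1$ and $w\ge0$ on $[-T,T]$. Then $w\le0$ beyond the endpoint of each closed side. The sign of $a_J$ is the sign of $w$ near $+\infty$, which is the label of $z_J$. Hence every $a_i$ has the sign of its label, and
$$
\int w\,d\rho=\sum_ia_i\chi(z_i)\ge0.
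$$

On the other hand, $\int w\,d\rho=\sum_{t\in S}m_tw(t)-\int w$. Lemma A.2 bounds the terms of this sum as follows.

- Nonrepelling atoms in $(-T,T)$ contribute zero.
- Repelling atoms in $(-T,T)$ are untied, so each contributes $\lesssim n^{T^2-1}$.
- Atoms with $|t|\ge T$ on a closed side contribute nonpositively.
- Atoms with $|t|\ge T$ on any other side contribute $\lesssim n^{-c}$ each.

Since $|S|=O(L)$, the sum is at most $n^{-c}$. The same lemma gives $\int w\ge n^{-o(1)}$. Hence $\int w\,d\rho<0$ for large $n$, a contradiction. Therefore $R=1$.

**Step 5. Conclusion.** With $R=1$ we have $\varepsilon=n^{-\gamma+o(1)}$, and (A.9) gives both counts and the semicircle law.

It remains to locate the extremes. We know that $1\le b\le\cosh\theta_0$, and Lemma A.1(c) gives $b^2-1+G_1(b)\le0$. The function $t^2-1+G_1(t)$ vanishes at $t=1$. Its derivative $2t-2\kappa\sqrt{t^2-1}$ is positive on $(1,\cosh\theta_0)$. Hence $b=1$, and the left end follows by reflection. ∎

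## Proof of Corollary 3.2.4

Almost surely no column has ties, so Theorem 3.2.3 applies to every column. Fix $k$. We have $|D'|\le C\varepsilon$. All coordinates of the limit are at most $\sqrt{2L}$ in absolute value, so $\int_{|y|>A\sqrt L}|y^kD'(y)|\,dy\le n^{-\gamma}$ for a large constant $A$. Therefore $|\int y^kD'(y)\,dy|\lesssim n^{-\gamma}$.

These integrals are the moments of $(\mu-\nu)*N(0,h^2)$. By induction on $k$, the moments of $\mu-\nu$ satisfy the same bound. The case $k=1$ is the first assertion. Convergence of all moments also shows that the empirical law of the scores tends to $N(0,1)$ in the Wasserstein distance $W_2$, uniformly over the data.

Within a column, $\widehat Z_{ij}$ is a nondecreasing function of $Z_{ij}$. Hence $n^{-1}\sum_i(\widehat Z_{ij}-Z_{ij})^2$ is the squared $W_2$ distance between their empirical laws.

The $W_2$ distance from the empirical law of $Z_{1j},\dots,Z_{nj}$ to $N(0,1)$ has mean $o(1)$, and it is an $n^{-1/2}$-Lipschitz function of these variables. If $\log p=o(n)$, Gaussian concentration and a union bound show that its maximum over $j$ is $o_p(1)$. The triangle inequality proves the assertion about the scores.

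Finally, Bernstein's inequality gives $\max_{j,k}|n^{-1}\sum_iZ_{ij}Z_{ik}-\Gamma_{jk}|=o_p(1)$. The assertion about $\widehat\Gamma$ follows by Cauchy–Schwarz. ∎
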